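# Local One-Inclusion Graph Algorithms Cannot Beat Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy showed that an adversary can orient one-inclusion graphs so that the learner is optimal in expectation, yet has no better tail than Markov's inequality gives. We ask whether a well-designed graph algorithm can avoid this. Call an orientation rule $r$-local if, to orient an edge, it may examine every realizable labeling reachable from that edge by repeatedly changing at most $r$ labels. For $r=1$ it sees the entire connected component of the edge.

We prove that for every fixed $r$, no $r$-local rule improves on Markov's inequality. For large $n$, each such rule has error $\Omega(d/(n\delta))$ with probability at least $\delta$ on some class of VC dimension at most $d$. We also show that the radius needed for the optimal PAC bound is $\Theta(d\log(n/d))$, and that radius one achieves this bound up to polylogarithmic factors when $d$ is fixed.

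## 1 Introduction and main results

In the PAC model [VC74, Val84], a learner receives $n$ independent points from an unknown distribution $P$, labelled by an unknown member $f^\star$ of a class $\mathcal F$. It returns a classifier $\widehat f$ and is judged by $\operatorname{err}(\widehat f)=\Pr_{X\sim P}[\widehat f(X)\ne f^\star(X)]$. If $\mathcal F$ has VC dimension $d$, the best guarantee available with probability $1-\delta$ is
$$\Theta\left(\frac{d+\log(1/\delta)}{n}\right).\tag{1}$$
Hanneke [Han16] first attained it, using a majority vote over subsamples.

The one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [HLW94] uses no subsampling. Given the set $S$ of training points and a test point $x$, it forms a graph on the labelings of $S\cup\{x\}$ realized by $\mathcal F$. Two labelings are adjacent when they differ at one point. If the label of $x$ is in doubt, the two candidates form an edge, and the algorithm predicts with its head in a predetermined orientation. Out-degrees at most $d$ can always be arranged. The output $\widehat f_{\rm OIG}$ then satisfies
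$$\mathbb E\operatorname{err}(\widehat f_{\rm OIG})\le\frac d{n+1},\qquad\text{and hence}\qquad \operatorname{err}(\widehat f_{\rm OIG})\le\frac d{(n+1)\delta}\tag{2}$$
with probability at least $1-\delta$.

Warmuth [War04] conjectured that (2) can be upgraded to (1). Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23a] disproved this with orientations of out-degree $O(d)$ for which the second bound in (2) is tight. Their orientations are hostile by design. In their basic example the graph is a star, and the badly directed edges are selected by a Varshamov–Tenengolts checksum of the names of the sample points. Directing every edge to the center would give no error, and they observe that a random choice does not produce their heavy tail either. One may therefore suspect that the graph holds all the necessary information and that only the adversary is to blame.

To test this, we must say what it means to orient by looking at the graph. Some restriction is needed, because every learner that depends only on the labelled training set and respects forced labels defines an orientation.

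Join two realizable labelings when they differ on at most $r$ points, and call the resulting components *$r$-components*. A rule is *$r$-local* if it orients each edge using only the $r$-component that contains it. The rule sees the names and labels of all points. It may explore for arbitrarily many steps, use randomness, and produce any out-degrees. Network flow run on each component, greedy peeling, and a uniformly random orientation of bounded out-degree are all $1$-local.

**Question.** *Does some local rule attain (1)? If not, can a local rule at least improve on (2)?*

For every fixed radius, both answers are negative.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $d\ge40$ and $\delta\in(0,10^{-3})$, and let $n\ge n_0(r,d,\delta)$. For every $r$-local rule, possibly randomized, there are a class $\mathcal F$ of VC dimension at most $d$, a distribution $P$ and a target $f^\star\in\mathcal F$ such that, with probability at least $\delta$,*
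$$\operatorname{err}(\widehat f_{\rm OIG})\ge c\,\frac d{n\delta}.$$

An optimal rule therefore needs a radius that grows with $n$. We determine that radius up to constants.

**Theorem 1.2.** *Let $n\ge d\ge1$.*

1. *For some $r=O(d\log(2n/d))$ there is a deterministic $r$-local rule with the following guarantees on every class of VC dimension at most $d$. Its out-degrees on sets of at most $n+1$ points are at most $12d$. For every $P$, $f^\star$ and $\delta\in(0,1)$, its error is at most $256(d+\log(2/\delta))/n$ with probability at least $1-\delta$.*
2. *For every $C\ge1$ there are $c,A_0>0$ such that, whenever $n\ge A_0d$, the following holds for some $\delta\in(0,1)$. Every $r$-local rule with $r\le c\,d\log(n/d)$ has, on some instance of VC dimension at most $d$, error greater than $C(d+\log(1/\delta))/n$ with probability greater than $\delta$.*

The lower bound of [ACSZ23a] holds for $\delta$ as small as $d/n$, up to a constant, while Theorem 1.1 needs $n$ to be very large. Our last result shows that some such restriction is unavoidable.

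**Theorem 1.3.**

1. *If $\frac1{13\log n}\le\delta\le\frac1{40}$, every $1$-local rule has, on some instance of VC dimension one, error at least $\frac1{160n\delta}$ with probability at least $\delta$.*
2. *For $n\ge d\ge1$ and $\delta\in(0,1)$ there is a deterministic $1$-local rule whose error on every instance of VC dimension at most $d$ is, with probability at least $1-\delta$,*
$$O\left(d\log\frac{2n}d\cdot\log\frac2\delta\cdot\frac{d\log(2n/d)+\log(2/\delta)}n\right).$$

Thus, for fixed $d$ and radius one, Markov's inequality stops being tight somewhere between $\delta\approx1/\log n$ and $\delta=(\log n)^{-2-o(1)}$. We do not claim out-degree $O(d)$ for the rule in part 2.

### 1.1 Proof overview

Since the rule is not ours to choose, we make the two endpoints of the test edge look alike.

For $r=1$, let the target be the zero function. Let the other hypotheses be the indicators of about $e^L/L$ disjoint blocks, each of mass $L/n$. With probability about $1/L$, the sample misses one block and hits every other block at least twice. The edge of each test point in the missed block is then isolated, and the rule must guess. This gives error about $L/n$ with probability about $1/L$.

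At radius $r$, isolating the edge has probability only about $r!/L^r$. This suggests that each extra unit of radius buys one more moment of the error. Indeed, on the event above, about $L$ blocks contain exactly two sample points. A $2$-local rule sees them and recognizes the target as their center.

To defeat such a rule, the wrong endpoint must look like a center as well. Repeating this requirement leads to an infinite regular tree with a block on every edge. A finite part of this tree has a center, however, and a local rule can walk far enough to find it. We must therefore disconnect the tree in a way that looks symmetric from every edge at the root.

Our tool is the following observation. For a hypothesis $f$ and a block $B$, consider the families
$$\{f,\ f\oplus B\}\qquad\text{and}\qquad\{f\oplus(B\setminus\{z\}):z\in B\},$$
where $\oplus$ is symmetric difference. They have the same projection onto any set containing exactly one point of $B$. On a set containing two points of $B$, every member of the second family differs from $f$. Exchanging the families is thus invisible when $B$ is the test block, and it moves hypotheses apart otherwise. After $r+5$ exchanges, distant parts of the tree are out of reach.

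Unrestricted exchanges would make the VC dimension grow with $r$. We prevent this by letting the location of each exchange encode all earlier choices.

Section 2 discusses related work, and Section 3 gives the definitions. Section 4 proves Theorem 1.1. Sections 5 and 6 prove the lower and upper bounds, respectively, of Theorems 1.2 and 1.3.

## 2 Related work and discussion

**Lower bounds for one-inclusion algorithms.** The theorem of [ACSZ23a] finds one bad rule for each class with arbitrarily large star sets. Theorem 1.1 finds a bad class for every local rule. The class depends on the rule only through a renaming of points and labels.

The closest argument we know is due to Larsen, Pabbaraju and Shetty [LPS26]. They defeat a particular minimum out-degree orientation by isolating the test edge, with the help of an adversary who adds correctly labelled examples. Section 5 also uses isolated edges, but obtains them from i.i.d. data. Its missed blocks resemble the coupon-collector lower bounds for consistent learners [AO07]. Giving adjacent vertices indistinguishable surroundings is a familiar idea in distributed computing [KMW16]. There the number of steps is bounded, whereas we bound only the length of a step.

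**Specific orientations.** The random-walk orientation of Daskalakis and Golowich [DG24] stops its walks when they leave the class, so it is $1$-local. The maximum-entropy orientation of Asilis et al. [ADDST24] also depends on other components, through its degree constraint. It is nevertheless subject to Theorem 1.3(1). That proof applies to every randomized orientation that is invariant under automorphisms of the abstract graph, since such an orientation directs an isolated edge by a fair coin. Our notion of locality differs from that of local regularizers [ADDST24] and local robust learners [MHS22].

**Optimal learners.** The optimal learners of [Han16, Lar23, ACSZ23b, RZ26] all vote over subsamples. Discarding a constant fraction of the sample can make labelings at distance of order $d\log(n/d)$ adjacent. Theorem 1.2 shows that an optimal learner must look this far. Its upper bound adapts the suffix averaging and the forward and backward martingales of [ACSZ23b], and the new point is the matching radius.

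**Limits of the results.** Our $n_0$ grows like a tower of height $O(r)$. We do not know how fast the radius must grow to beat Markov's inequality at a fixed $\delta$. Also, as in [ACSZ23a], the algorithm receives the *set* of training points. Theorem 1.1 uses this convention, because its distributions have heavy atoms. The lower bounds of Section 5 do not, because repeated points are negligible there.

## 3 Preliminaries and notation

The domain is $\mathcal X=\mathbb N$, and $\log$ is the natural logarithm. We identify a hypothesis with the set of points it labels $1$. The projection of $\mathcal F$ onto $U$ is $\mathcal F|_U=\{f\cap U:f\in\mathcal F\}$, and its members are called *patterns*. An *instance* is a triple $(\mathcal F,P,f^\star)$. The *training set* is $S=\{X_1,\dots,X_n\}$.

For a family $V$ of patterns, the one-inclusion graph $\mathcal G(V)$ joins $u,v\in V$ when $|u\oplus v|=1$. The *$r$-components* of $V$ are the components of the graph that joins $u,v$ when $|u\oplus v|\le r$.

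**Definition 3.1 (Local rules).** An *$r$-local rule* assigns an orientation of $\mathcal G(K)$ to every pair $(U,K)$, where $U\subset\mathcal X$ is finite and $K\subseteq2^U$ has a single $r$-component. A randomized rule is a random such assignment, independent of the sample. A rule may depend on $n$, $d$ and $\delta$.

The classifier $\widehat f_{\rm OIG}$ predicts the label of $x$ forced by $\mathcal F$ and the data, if there is one. Otherwise the two consistent patterns form an edge of $\mathcal G(\mathcal F|_{S\cup\{x\}})$. It applies the rule to the $r$-component of this edge and predicts with the head.

We use three standard facts about classes of VC dimension at most $d$, where $d\ge1$.

* **Orientations** [HLW94]. Every finite projection has an orientation with out-degrees at most $d$.
* **Sauer's lemma** [Sau72]. There are at most $\sum_{i\le d}\binom mi\le(3m/d)^d$ patterns on $m\ge d$ points.
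* **Nets** [BEHW89]. If $n\ge d$, then with probability at least $1-\delta$, every member disjoint from $S$ has mass $O((d\log(2n/d)+\log(2/\delta))/n)$.

Our lower bounds hide names and labels from the rule. Let $\mathcal X_0$ be a finite set containing all hypotheses and the support of $P$. A *relabeling* is a map $f\mapsto\varphi(f)\oplus a$, where $\varphi$ permutes $\mathcal X_0$ and $a\subseteq\mathcal X_0$. Applying it to $\mathcal F$ and $f^\star$, and applying $\varphi$ to $P$, gives an instance of the same VC dimension.

A *view* is a tuple $(U,K,v,x)$, where $(U,K)$ is as in Definition 3.1, $x\in U\subseteq\mathcal X_0$, and $v,v\oplus\{x\}\in K$. We think of $v$ as the true pattern. The *reverse* view replaces $v$ by $v\oplus\{x\}$. Two views are *isomorphic* if some relabeling, restricted to $U$, carries one to the other.

**Lemma 3.2.** *Fix a rule. For each view, let $\psi$ be the probability that, after a uniformly random relabeling, the rule directs $\{v,v\oplus\{x\}\}$ away from $v$. If one view is isomorphic to the reverse of another, their values of $\psi$ sum to $1$.*

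*Proof.* Relabelings form a finite group, so isomorphic views have the same value. A view and its reverse concern the two directions of one edge, so their values sum to $1$. ∎

We will combine this with the elementary implication
$$Y\in[0,1],\quad\mathbb EY=\tfrac12\quad\Longrightarrow\quad\Pr[Y\ge\tfrac14]\ge\tfrac13.\tag{3}$$

## 4 The construction

Fix $r\ge1$ and an integer $M\ge9$. Put $N=\lfloor2^{M-1}/(M+1)\rfloor$ and $h=r+5$.

Let $W=\langle s_1,\dots,s_N\mid s_i^2=1\rangle$. Let $\mathbb T$ be the $N$-regular tree with vertex set $W$ and edges $\{w,ws_i\}$, rooted at the identity $o$. Left multiplication acts by tree automorphisms, freely and transitively on vertices. The generator $s_i$ reflects the tree in the *root edge* $a_i=\{o,s_i\}$.

Each edge $e$ carries a *block* $B(e)=\{e\}\times[M]$. The group acts on the union $\Omega$ of the blocks by $w(e,z)=(we,z)$. For a vertex $u$, let $b(u)$ be the union of the blocks on the path from $o$ to $u$.

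Our hypotheses are indexed by certain sequences
$$\eta=(u;(e_1,z_1),\dots,(e_t,z_t)),\qquad0\le t\le h,$$
called *histories*. The vertex $u$ is the *origin*, the $e_j$ are edges, and $z_j\in\{0,\dots,M\}$. The *side* of $\eta$ is all of $\mathbb T$ if $t=0$. Otherwise it is the component of $\mathbb T-e_t$ containing $u$ if $z_t=0$, and the other component if $z_t\ne0$.

Every vertex is a history of length $0$. For $t=0,\dots,h-1$ we proceed as follows.

1. There are finitely many histories of length $t$ with origin $o$. Give them distinct *radii* $\rho(\eta)$, each a power of ten larger than $3r+10$ and larger than all earlier radii. Extend to other origins by $\rho(w\eta)=\rho(\eta)$.
2. An *exit* of $\eta$ is an edge within its side that joins vertices at distances $\rho(\eta)$ and $\rho(\eta)+1$ from its origin.
3. The histories of length $t+1$ are obtained by appending $(e,z)$ to $\eta$, for every exit $e$ of $\eta$ and every $z\in\{0,\dots,M\}$.

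Two histories have the same radius only if one is a translate of the other.

The *territory* of a history of length $h$ is its side. The territory of a shorter history is the part of its side within distance $\rho(\eta)$ of its origin. Define
$$\Delta_\eta=\bigcup_{j\le t}\bigl(B(e_j)\setminus\{(e_j,z_j)\}\bigr),\qquad f_\eta=b(u)\oplus\Delta_\eta,$$
where nothing is removed if $z_j=0$. For each vertex $p$, let
$$\mathcal F_p=\{f_\eta:p\text{ is in the territory of }\eta\}.$$
Note that $\emptyset\in\mathcal F_o$. Translation preserves territories, and $b(wu)=wb(u)\oplus b(w)$. Hence
$$\mathcal F_{s_i}=\{s_if\oplus B(a_i):f\in\mathcal F_o\}.\tag{4}$$

We first show that one point of a block cannot distinguish the classes at the two ends of its edge.

**Lemma 4.1.** *Let $e=\{p,p'\}$ be an edge. If $U\subseteq\Omega$ contains exactly one point $x$ of $B(e)$, then $\mathcal F_p|_U=\mathcal F_{p'}|_U$.*

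*Proof.* It suffices to consider a history $\eta$ whose territory contains exactly one endpoint of $e$. Then $e$ is either an exit of $\eta$ or its last edge. In both cases $e$ is an exit of a history $\theta$, equal to $\eta$ or its predecessor, and $f_\eta$ agrees with $f_\theta$ outside $B(e)$.

At the endpoint of $e$ nearer the origin, the class contains $f_\theta$ and $f_\theta\oplus B(e)$. At the other endpoint, it contains $f_\theta\oplus(B(e)\setminus\{y\})$ for every $y\in B(e)$, including $y=x$ and some $y\ne x$. Both classes therefore contain hypotheses that agree with $f_\theta$ outside $B(e)$ and take either value at $x$. In particular, both projections contain $f_\eta\cap U$. ∎

The next lemma makes precise the sense in which radii record the past.

**Lemma 4.2.** *Suppose four edges occur in both $\eta$ and $\eta'$. Then the same one of these edges comes last in both, and the initial segments preceding it are equal. In particular, the origins are equal.*

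*Proof.* Within a history, give each edge the radius of the initial segment that precedes it. These radii increase by a factor of at least ten at each step. If two edges have radii $\rho<\rho'$, the distance between their midpoints lies in
$$[\rho'-\rho,\ \rho'+\rho+1]\subseteq[\rho'/2,\ 2\rho'].$$
Since $\rho'$ is a power of ten, this distance determines $\rho'$. The six distances among the four edges therefore determine which edge comes third, which comes fourth, and the radii of both.

Let $\theta,\theta'$ be the initial segments preceding the fourth edge. They have the same radius, so $\theta'=w\theta$ for some $w\in W$. The third edge $e$ has the same radius in both, so $we=e$. In each history, the two earlier common edges are closer to the origin than $e$ is, and so they lie on the origin's side of $e$. The two origins thus lie on the same side of $e$. Consequently $w$ fixes both endpoints of $e$, and $w$ is the identity. ∎

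**Lemma 4.3.** *The class of all $f_\eta$ has VC dimension less than $40$.*

*Proof.* Consider a set shattered by the sets $\Delta_\eta$. On each block, $\Delta_\eta$ is empty or omits at most one point. So the shattered set has at most two points in each block.

Suppose it contains five points in different blocks. Choose $\Delta_\eta$ containing all five, and order the points as their blocks occur in $\eta$. By Lemma 4.2, every $\Delta_{\eta'}$ containing the last four also contains the first. This is a contradiction, so $\{\Delta_\eta\}$ has VC dimension at most $8$.

The class $\{b(u)\}$ has VC dimension one. Indeed, for any two edges, either no path from $o$ contains both, or every such path containing the deeper one contains the other. By Sauer's lemma, the $f_\eta$ produce at most $41\cdot15^8<2^{40}$ patterns on $40$ points. ∎

Let $\rho_*$ be the largest radius, and put $D=\rho_*+3r+10$. Let $\mathcal H\subseteq\mathcal F_o$ consist of the $f_\eta$ whose territory contains $o$ and whose origin is within distance $D$ of $o$. This class is finite, and the next lemma shows that a local exploration never leaves it.

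**Lemma 4.4.** *Suppose $U\subseteq\Omega$ contains one point of $B(a_i)$ and at least two points of every other block. Then the $r$-component of $\emptyset$ in $\mathcal F_o|_U$ is contained in $\mathcal H|_U$.*

*Proof.* Let $\eta,\eta'$ have origins $u,u'$ and satisfy $|(f_\eta\oplus f_{\eta'})\cap U|\le r$. Each edge on the path from $u$ to $u'$ that occurs in neither history contributes at least one point to this set. Hence
$$\operatorname{dist}(u,u')\le r+2h=3r+10.\tag{5}$$

We claim that $u=u'$ if both histories have length $h$. Suppose not. By (5) and the choice of radii, no edge of $\eta$ lies on the path from $u$ to $u'$. By Lemma 4.2, at most three edges of $\eta$ occur in $\eta'$. At most one is $a_i$. On each of the remaining edges, $f_\eta$ and $f_{\eta'}$ differ on all but at most one point of the block, and hence on a point of $U$. There are at least $h-4=r+1$ such edges, a contradiction.

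Now take a chain of patterns starting at $\emptyset$, with steps of length at most $r$. Represent them by histories whose territories contain $o$, beginning with the history $(o)$. A history of length less than $h$ in this chain has origin within distance $\rho_*$ of $o$. Along a run of histories of length $h$, the origin is constant. By (5), it is within distance $3r+10$ of the origin just before the run. All origins are therefore within distance $D$ of $o$. ∎

We can now pass to a finite domain. Put $D'=D+\rho_*+1$. Let $\Omega_0$ be the union of the blocks in the ball of radius $D'+1$ around $o$. Let $\Omega_i\subseteq\Omega_0$ be the union of the blocks in the two balls of radius $D'$ around $o$ and $s_i$. Then $\Omega_i$ is invariant under $s_i$ and contains every member of $\mathcal H$.

Let $\varphi_i$ be the permutation of $\Omega_0$ that acts as $s_i$ on $\Omega_i$ and as the identity elsewhere. It permutes the blocks and fixes $B(a_i)$ pointwise. For $U\subseteq\Omega_0$, write $K(U)$ for the $r$-component of $\emptyset$ in $\mathcal H|_U$.

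**Lemma 4.5.** *Suppose $U\subseteq\Omega_0$ contains exactly one point $x$ of $B(a_i)$ and at least two points of every other block of $\Omega_0$. Then*
$$K(\varphi_iU)=\{\varphi_iv\oplus\{x\}:v\in K(U)\}.$$

*Proof.* Put $\widehat U=(U\cap\Omega_i)\cup(\Omega\setminus\Omega_i)$. Since $\mathcal H|_U=\mathcal H|_{\widehat U}$, Lemma 4.4 shows that $K(U)$ is the $r$-component of $\emptyset$ in $\mathcal F_o|_{\widehat U}$. Likewise, $K(\varphi_iU)$ is the $r$-component of $\emptyset$ in $\mathcal F_o|_{s_i\widehat U}$.

By (4) and Lemma 4.1, the map $v\mapsto s_iv\oplus\{x\}$ is an isometry from $\mathcal F_o|_{\widehat U}$ onto
$$\mathcal F_{s_i}|_{s_i\widehat U}=\mathcal F_o|_{s_i\widehat U}.$$
It sends $\emptyset$ to $\{x\}$, which is adjacent to $\emptyset$. It therefore maps the first component onto the second. Finally, $s_i$ and $\varphi_i$ agree on the members of $K(U)$. ∎

*Proof of Theorem 1.1.* Put $k=\lfloor d/40\rfloor$ and $M+1=\lfloor k/(96\delta)\rfloor\ge10k$. Let $\mathcal X_0$ consist of $k$ disjoint copies of $\Omega_0$. Let $\mathcal F$ consist of all unions of one member of $\mathcal H$ from each copy, and take $f^\star=\emptyset$. By Lemma 4.3, $\mathcal F$ has VC dimension at most $d$. In any projection, its $r$-components are the products of the $r$-components in the copies.

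We first train on an idealized random set $S$, chosen independently on different blocks. On the block of a root edge, $S$ is a uniformly random subset. On every other block, it is uniform among the subsets of size at least two.

Call a copy *$i$-bad* if $S$ misses its block $B(a_i)$ and has at least two points in each of its other root blocks. A root block receives at most one point with probability $(M+1)2^{-M}\le1/(2N)$. So a copy is $i$-bad with probability at least $2^{-M-1}$. These events are disjoint for different $i$. Hence a copy is bad for some $i$ with probability at least
$$N2^{-M-1}\ge\frac1{8(M+1)}.$$
By independence, some copy is bad with probability at least $k/(16(M+1))\ge6\delta$.

Condition on the identity of the first bad copy and on its index $i$. In that copy, the intersections of $S$ with the blocks other than $B(a_i)$ are now i.i.d. and independent of the other copies. Applying $\varphi_i$ to this copy therefore preserves the conditional law of $S$.

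Fix $x$ in the missed block. By Lemma 4.5, the view of $x$ with training set $S$ is isomorphic to the reverse of its view with training set $\varphi_iS$. By Lemma 3.2, after a uniformly random relabeling the rule errs on $x$ with conditional probability $1/2$. Now apply (3) to the fraction of errors in the missed block, and remove the conditioning. With probability at least $2\delta$, the rule errs on at least $M/4$ points of root blocks.

By averaging, we may fix the relabeling and the part $Z$ of $S$ outside the root blocks so that this probability is still at least $2\delta$. Let $P$ give mass $(\log2)/n$ to each point of each root block, and spread the remaining mass uniformly on $Z$.

As $n\to\infty$, the sample contains all of $Z$ with probability tending to one. The counts of the root points converge to independent Poisson variables of mean $\log2$, each of which vanishes with probability $1/2$. So the law of the training set converges in total variation to the law of $S$ given $Z$. There are finitely many choices of $Z$. Hence the distance is at most $\delta$ for all $n\ge n_0(r,d,\delta)$, where $n_0$ does not depend on the rule.

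For such $n$, the error is at least $M\log2/(4n)$ with probability at least $\delta$. Since $M\ge k/(120\delta)$ and $k\ge d/80$, the theorem holds with $c=10^{-5}$. ∎

## 5 Lower bounds from isolated edges

**Lemma 5.1.** *Let $\mathcal F=\{\emptyset,B_1,\dots,B_N\}$ on a finite domain, with $f^\star=\emptyset$ and $P(B_i)=p>0$ for all $i$. Let $E_i$ be the event that $S\cap B_i=\emptyset$ and $|S\cap B_j|>r$ for all $j\ne i$. For every $r$-local rule, some relabeling of this instance gives error at least $p/4$ with probability at least $\frac13\sum_i\Pr[E_i]$.*

*Proof.* The events are disjoint. On $E_i$, the test edge of each $x\in B_i$ has $r$-component $\{\emptyset,\{x\}\}$. This view is isomorphic to its own reverse. Apply Lemma 3.2, apply (3) to the misclassified fraction of the mass of $B_i$, and average over relabelings. ∎

In both applications we split every atom into many equal atoms with identical labels. This preserves the VC dimension and makes the probability of a repeated point arbitrarily small. We may thus count draws in place of distinct points, with an arbitrarily small loss in $\sum_i\Pr[E_i]$.

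*Proof of Theorem 1.3(1).* Put $L=1/(40\delta)$ and $p=L/n$, so that $1\le L\le(\log n)/3$ and $p\le1/2$. Take $N=\lceil(1-p)^{-n}/(6L)\rceil$ disjoint sets of mass $p$. They fit because $Np\le Le^{2L}/n\le1$, and the class has VC dimension one.

Given that $B_i$ is missed, another set receives at most one draw with probability at most
$$(1-p)^n+np(1-p)^{n-1}\le3L(1-p)^n.$$
A union bound over the other $N-1$ sets gives $\Pr[E_i]\ge(1-p)^n/2$. Hence $\frac13\sum_i\Pr[E_i]\ge1/(36L)>\delta$, and Lemma 5.1 applies. ∎

*Proof of Theorem 1.2(2).* Put
$$\gamma=\frac1{32C},\qquad A=\frac nd,\qquad q=\left\lceil\frac{4A}{\gamma\log A}\right\rceil,\qquad L=\frac nq.$$
If $A_0$ is large enough in terms of $C$, then
$$q\ge\max\{\sqrt A,\ 1+1/\gamma\},\qquad\frac d\gamma<\frac{\gamma d\log A}8\le L\le\frac{\gamma d\log A}4.$$

A word in $[q]^d$ agrees in at least $\gamma d$ positions with at most $2^dq^{(1-\gamma)d}$ words. Greedy selection therefore gives at least $q^{\gamma d}2^{-d}\ge e^L$ words, any two of which agree in fewer than $\gamma d$ positions. Keep $N=\lceil e^{(1-3\gamma)L}/2\rceil$ of them.

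Let $B_1,\dots,B_N\subseteq[d]\times[q]$ be their graphs, and let $P$ be uniform. Each set has $d$ points, so the VC dimension is at most $d$. Also $P(B_i)=1/q$ and $P(B_j\setminus B_i)\ge(1-\gamma)/q$ for $j\ne i$.

Suppose $r\le\gamma L/\log(1/\gamma)$. Given that $B_i$ is missed, the number $Y$ of draws in $B_j$ satisfies
$$\Pr[Y\le r]\le\gamma^{-r}\,\mathbb E\gamma^Y\le\gamma^{-r}e^{-(1-\gamma)^2L}\le e^{-(1-3\gamma)L}.$$
A union bound and the inequality $(1-1/q)^n\ge e^{-(1+\gamma)L}$ give
$$\sum_i\Pr[E_i]\ge\frac N2(1-1/q)^n\ge\frac14e^{-4\gamma L}.$$

Set $\delta=e^{-4\gamma L}/13$. By Lemma 5.1, on some relabeling the error is at least $L/(4n)$ with probability greater than $\delta$. On the other hand,
$$C(d+\log(1/\delta))\le4Cd+L/8<L/4.$$
This proves the claim with $c=\gamma^2/(8\log(1/\gamma))$. ∎

## 6 Two local rules

Throughout this section, $\Pi=(3(n+1)/d)^d$ bounds the number of patterns on at most $n+1$ points. Both rules break ties in favor of the label $0$.

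### 6.1 Proof of Theorem 1.2(1)

Fix a deterministic $1$-local *base rule* that minimizes the maximum out-degree in each component. Put $r=2\lceil4\log(8\Pi^2)\rceil$. Give each point $y$ an independent uniform time $\tau_y\in[0,1]$, and write $S_t=\{y\in S:\tau_y\le t\}$ for any set $S$.

**The rule.** Consider an edge in direction $x$ of an $r$-component $K$ on $S\cup\{x\}$, where $x\notin S$. For $t$ uniform in $[1/4,1/2]$, apply the base rule to $K|_{S_t\cup\{x\}}$. The head of the projected edge votes for a label of $x$. Orient the original edge toward the label that is more probable over $t$ and $\tau$. This rule is deterministic and $r$-local.

Fix $\mathcal F$ and $f^\star$. Let $a(V,x)$ indicate that the base rule, run on the whole class with training set $V$, errs at $x$. Then $a(V,x)=0$ for $x\in V$, and
$$\sum_{x\in V}a(V\setminus\{x\},x)\le d.\tag{6}$$
Put $w(S,x)=\int_{1/4}^{1/2}a(S_t,x)\,dt$ for $x\notin S$, and $w(S,x)=0$ for $x\in S$.

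**Lemma 6.1.** *If $|S|\le n$ and our rule errs at $x$, then $\mathbb E_\tau w(S,x)\ge1/16$.*

*Proof.* A pattern in $K$ and a pattern outside $K$ differ on at least $r$ points of $S$. Split $r$ of these points into two equal groups. The probability that $S_t$ misses one of the groups is at most $2(3/4)^{r/2}\le1/(4\Pi^2)$.

Thus, with probability at least $3/4$, every such pair still differs on two points of $S_t$. The projected edge then has the same connected component in the projections of $K$ and of $\mathcal F$, so the base rule treats it identically in both. The vote is wrong with probability at least $1/2$. Hence $a(S_t,x)=1$ with probability at least $1/4$, and this probability equals $4\mathbb E_\tau w(S,x)$. ∎

By Lemma 6.1 and (6), the out-degree of $f^\star\cap U$, for $|U|\le n+1$, is at most
$$16\sum_{x\in U}\mathbb E_\tau w(U\setminus\{x\},x)=16\int_{1/4}^{1/2}\frac1t\,\mathbb E_\tau\sum_{x\in U_t}a(U_t\setminus\{x\},x)\,dt\le16d\log2<12d.$$
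Since $f^\star$ was arbitrary, this proves the out-degree bound.

The next lemma is a continuous-time form of the martingale argument in [ACSZ23b].

**Lemma 6.2.** *For a finite set $U$, let $\Lambda_x=\int_{1/4}^{1/2}a(U_t,x)\,dt$ and $\Lambda=\sum_{x\in U}\Lambda_x$. Then $\mathbb E_\tau e^{\Lambda/4}\le2^{d/2}$.*

*Proof.* We use the exponential martingale of a counting process with bounded intensity. If $Q$ is its count on an interval and $I$ its integrated intensity there, then $\mathbb E[\theta^Qe^{(1-\theta)I}]=1$ for all $\theta>0$.

Let $Q$ count the $x\in U$ with $\tau_x\in(1/4,1/2]$ and $a(U_{\tau_x}\setminus\{x\},x)=1$. In forward time, each absent point arrives at rate $1/(1-t)\ge1$. So $I\ge\Lambda$, and $\theta=1/2$ gives $\mathbb E[2^{-Q}e^{\Lambda/2}]\le1$.

In backward time, each present point leaves at rate $1/t$. By (6), the same events now have integrated intensity at most $d\log2$, and $\theta=2$ gives $\mathbb E2^Q\le2^d$. The Cauchy–Schwarz inequality combines the two bounds. ∎

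We now bound the $k$-th moment of the error. Draw $k$ further points, and put $U=\{X_1,\dots,X_{n+k}\}$. Lemma 6.1, Jensen's inequality and exchangeability give
$$\mathbb E\operatorname{err}^k\le16^k\,\mathbb E\prod_{j=1}^kw(S,X_{n+j})=\frac{16^k}{\binom{n+k}k}\,\mathbb E\sum_{|J|=k}\prod_{i\in J}w(\{X_j:j\notin J\},X_i).$$
For $J\subseteq[n+k]$, put $T=\{X_i:i\in J\}$. The term of $J$ vanishes unless $J$ contains every occurrence of the points of $T$. In that case $T$ determines $J$, and the term is at most $\prod_{x\in T}w(U\setminus T,x)$.

The event that $\tau_x>1/2$ for all $x\in T$ has probability $2^{-|T|}$ and is independent of this product. On that event, the product equals $\prod_{x\in T}\Lambda_x$. For fixed $U$, it follows that
$$\mathbb E_\tau\sum_{|T|\le k}\prod_{x\in T}w(U\setminus T,x)\le\mathbb E_\tau\sum_{|T|\le k}\prod_{x\in T}2\Lambda_x\le8^k\,\mathbb E_\tau\prod_{x\in U}\left(1+\frac{\Lambda_x}4\right)\le8^k2^{d/2}.$$
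Hence $\mathbb E\operatorname{err}^k\le2^{d/2}k!\,(128/n)^k$. Summing the exponential series gives $\mathbb E\exp(n\operatorname{err}/256)\le2^{d/2+1}$, and the stated tail bound follows. ∎

### 6.2 Proof of Theorem 1.3(2)

Put $k=\lceil\log_2(4/\delta)\rceil$ and $R=\lceil\log_2\Pi\rceil+1$.

**The rule.** Consider an edge in direction $x$ of a connected component $K$ on $S\cup\{x\}$. For $u\in K$, let $m(u)$ count the points of $S$ on which $u$ differs from the endpoints. Let $\ell(u)$ be its graph distance to the nearer endpoint. Give $u$ weight $k^{-m(u)}2^{-\ell(u)}$, and orient toward the label of $x$ with greater total weight.

The analysis uses only that a wrong prediction has at least half of the weight. We may therefore flip labels and assume $f^\star=\emptyset$. The plan is to show that a large error produces $k$ test points that all keep substantial weight when added to the sample together. Exchangeability makes this unlikely.

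Let $Z_x\ge2$ be the total weight for test point $x$. Patterns with $\ell(u)\ge R$ weigh at most $1/2$ in total. Call $u$ a *witness* for $x$ if $x\in u$ and $\ell(u)<R$. If the rule errs at $x$, its witnesses weigh at least $Z_x/4$.

For each witness, fix a shortest path from $\emptyset$ to $u$. It has at most $\ell(u)+1\le R$ edges. Represent its vertices by members of $\mathcal F$, beginning with $f^\star$. Let $\Gamma(x,u)$ be the set of points outside $S$ at which some two consecutive representatives differ. Note that $x\in\Gamma(x,u)$.

By Sauer's lemma, the sets $(f\oplus g)\setminus\{y\}$ with $f,g\in\mathcal F$ and $y\in\mathcal X$ form a class of VC dimension $O(d)$. The net theorem gives an event $E$ of probability at least $1-\delta/2$ on which
$$|(f\oplus g)\cap S|\le1\quad\Longrightarrow\quad P((f\oplus g)\setminus S)\le\beta,$$
where $\beta=O((d\log(2n/d)+\log(2/\delta))/n)$. On $E$, every $\Gamma(x,u)$ has mass at most $R\beta$.

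Given a tuple of misclassified points, say that a witness $u$ for an entry $x$ *survives* if no other entry lies in $\Gamma(x,u)$. Call the tuple *robust* if the surviving witnesses of each entry $x$ weigh at least $Z_x/8$. The entries of a robust tuple are distinct and lie outside $S$.

**Lemma 6.3.** *If $E$ holds and the error is $p\ge16kR\beta$, then $k$ fresh draws from $P$ form a robust tuple with probability at least $\frac12(p/4)^k$.*

*Proof.* Draw $2k$ points from $P$ conditioned on being misclassified. Given an entry, each of its witnesses fails to survive with probability at most $2kR\beta/p\le1/8$. By Markov's inequality, the entry loses more than half of its witness weight with probability at most $1/4$.

With probability at least $1/2$, this happens to at most $k$ entries, and any $k$ of the others form a robust tuple. A union bound over the $\binom{2k}k\le4^k$ subtuples shows that $k$ conditioned draws are robust with probability at least $4^{-k}/2$. Removing the conditioning multiplies this by $p^k$. ∎

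**Lemma 6.4.** *Over all $n+k$ draws, $(X_{n+1},\dots,X_{n+k})$ is robust with probability at most $(48kR/n)^k$.*

*Proof.* Put $U=\{X_1,\dots,X_{n+k}\}$. On the component of $\emptyset$ in $\mathcal G(\mathcal F|_U)$, let $\mu$ be the probability measure proportional to $k^{-|u|}2^{-\operatorname{dist}(\emptyset,u)}$. Denote its normalizing constant by $Z$. Call $y\in U$ *heavy* if
$$\mu\{u:y\in u,\ |u|\le R\}\ge\frac1{48k}.$$
There are at most $48kR$ heavy points, and they depend only on $U$.

Let $x$ be an entry of a robust tuple. Restriction to $S\cup\{x\}$ does not increase graph distances. Summing over the labels of the other $k-1$ entries therefore gives
$$Z\le(1+1/k)^{k-1}Z_x\le3Z_x.$$
If a witness $u$ survives, all representatives on its path vanish at the other entries, so the path is also present in $\mathcal G(\mathcal F|_U)$. Moreover $|u|=m(u)+1\le R$, and the new weight of $u$ is at least $1/(2k)$ times its old weight. Hence $x$ is heavy.

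Robustness thus forces each of the last $k$ positions to hold a heavy point that occurs only once. By exchangeability, this has probability at most $\binom{48kR}k/\binom{n+k}k\le(48kR/n)^k$. ∎

Finally, let $p_*=\max\{16kR\beta,\ 384kR/n\}$. The two lemmas give
$$\Pr[E\text{ and }\operatorname{err}\ge p_*]\le2\left(\frac{192kR}{np_*}\right)^k\le2^{1-k}\le\frac\delta2.$$
Since $E$ fails with probability at most $\delta/2$, the error is below $p_*$ with probability at least $1-\delta$. This is the claimed bound. ∎

## References

[ACSZ23a] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. COLT, 2023.

[ACSZ23b] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[ADDST24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.

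[AO07] P. Auer, R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[DG24] C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds "Yes" or "No"? COLT, 2024.

[Han16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[KMW16] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *JACM*, 2016.

[Lar23] K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.

[LPS26] K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[MHS22] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS, 2022.

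[RZ26] D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

[Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 1984.

[VC74] V. Vapnik, A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

[War04] M. Warmuth. The optimal PAC algorithm. COLT, 2004.
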